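# An Exponential Gap Between Typicality and Sufficiency for Computable Semimeasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data is typical for a model if it shows no further regularity once the model is given. The model is sufficient if its two-part code is as short as the shortest description of the data. Gács, Tromp and Vitányi showed that sufficiency implies typicality, and asked what holds in the other direction. Vereshchagin and Vitányi gave a converse with an error logarithmic in the length of the data. We determine how much of it survives when the error is measured against the complexity of the model. The models are those of Gács, Tromp and Vitányi: computable mass functions of total mass *at most* one.

For every large $\alpha$ we construct a string that is typical for a model of complexity at most $\alpha$, while every model of complexity $b$ wastes at least $\alpha-\log b-O(\log\alpha)$ bits in its two-part code. The minimal sufficient statistic is thus exponentially more complex than the simplest typical model. We prove a matching upper bound for $\alpha\le b\le 2^\alpha$. For data of complexity at most $m$ that is typical within $O(\log\alpha)$ bits, with $4\alpha\le b\le m\le2^\alpha$, the worst-case waste is $\log(m/b)\pm O(\log\alpha)$.

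The exponential gap requires strings longer than any computable function of $\alpha$, and a typical model of mass below one. On infinite sequences the lower bound holds for ordinary computable probability measures. There, complexity-constrained minimum description length can select a badly fitting model at all large sample sizes.

**Keywords.** Algorithmic statistics; description format; Kolmogorov complexity; minimal sufficient statistic, algorithmic; minimum description length; randomness deficiency; two-part codes.

## I. Introduction

A model proposed for an individual data string can be judged in two ways. We can ask whether the data looks like a random outcome of the model. Or we can ask whether the model, followed by the code of the data under the model, describes the data concisely. The first criterion expresses fit. The second is the one optimized by the minimum description length (MDL) principle.

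A central theorem of algorithmic statistics says that the two criteria agree up to the logarithm of the length of the data. But when the model is small and the data is long, this error can exceed the size of the whole model. We ask what can be said in that case.

**Typicality and Sufficiency:** Following Gács, Tromp and Vitányi [1, Section V], a *model* is a computable function $P:\{0,1\}^*\to[0,1]$ with $\sum_yP(y)\le1$, that is, a computable semimeasure. Let $P^*$ be a shortest program for $P$, of length $K(P)$. The *randomness deficiency* and the *excess* of a string $x$ under $P$ are

$$\delta(x\mid P)=-\log P(x)-K(x\mid P^*),\qquad \Delta(x\mid P)=K(P)-\log P(x)-K(x).$$

The model is *typical* for $x$ if the deficiency is small, and *sufficient* if the excess is small. The best values at complexity level $\alpha$ are

$$\beta_x(\alpha)=\min_{K(P)\le\alpha}\delta(x\mid P),\qquad \Delta_x(\alpha)=\min_{K(P)\le\alpha}\Delta(x\mid P).$$

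A model attaining $\Delta_x(\alpha)$ is an *MDL model at level $\alpha$*. Up to additive constants,

$$\beta_x(\alpha)\le\Delta_x(\alpha)\le\beta_x(\alpha)+\alpha. \tag{I.1}$$

The left inequality is the counterpart for distributions of [1, Lemma IV.1]. After that lemma the authors ask for the best inequality in the other direction. The right inequality of (I.1) is the trivial answer. We show that for this model class the trivial answer is essentially the best one. In the worst case, each doubling of the permitted model complexity gains only about one bit.

**Background and Related Work:** The closest earlier result is that of Vereshchagin and Vitányi [2]. For finite set models, $\beta_x$ and $\Delta_x$ agree within $O(\log l(x))$ in argument and value, where $l(x)$ is the length of $x$. At that precision finite sets and computable distributions are interchangeable, by an argument of Shen; see [1, Proposition I.2] and [3, Remark 1].

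Bauwens [4] showed that, if only constant excess is tolerated, the complexity of a minimal sufficient statistic can exceed any fixed power of the computational depth of the data. See also [5, Theorem 5]. Our gap is exponential, and it persists when the tolerated excess is half the complexity of the typical model.

Vovk [6] studies stochasticity without reference to length. He shows that sets and distributions of mass one then give very different amounts of non-stochastic objects. Milovanov [7] proposes developing algorithmic statistics for measures on infinite sequences. Section V exhibits an obstacle to carrying the theorem of [2] over to that setting.

Our starting point is the observation in [1] that the format in which a model is described matters. Lists of elements lead to the theory of [2], while enumerations give all strings of the same complexity a common sufficient statistic. Computable semimeasures, like decision procedures for finite sets, lie between these formats. They answer every query, but need never reveal that no more mass is coming. This freedom is used in [1], at the end of Section V-B, to obtain one model that is optimal for infinitely many strings.

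Several of our tools are borrowed. Choosing the data against a weighted mixture of models is as in [1, Theorem IV.2]. Replacing many models for $x$ by one better model is the idea of [2]. Cutting an enumerated semimeasure into portions and renormalizing them is a standard device [4], [3, Section 2.4]. Section IV-C builds an online relative of the superimposed codes of Kautz and Singleton [9]. The exponential potentials are in the manner of Erdős and Selfridge [10].

**Outline of this Work:** Section III constructs, for every large $\alpha$, a string $x$ with

$$\beta_x(\alpha)=O(1),\qquad \Delta_x(b)\ge\alpha-\log b-O(\log\alpha)\quad\text{for all } b .$$

It also constructs strings for which the MDL model at level $b$ misfits by this amount, although a model of complexity $\alpha$ fits within $O(\log\alpha)$ bits. Section IV proves the matching upper bound. As a consequence, the theorem of [2] holds for computable semimeasures with an error logarithmic in $K(x)+\alpha+\beta_x(\alpha)$, whatever the length of $x$. That section also shows why the example needs a mass defect and very long data. Section V transfers the lower bounds, but not the upper bound, to stochastic processes.

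**Notation I.1.** As in [1], the signs $\overset{+}{<}$, $\overset{+}{>}$, $\overset{+}{=}$ denote relations that hold up to an additive constant. These constants, and those in $O(\cdot)$, depend only on the reference machine. Logarithms are binary.

## II. Kolmogorov Complexity

We identify strings with natural numbers in length-lexicographic order. Let $U$ be the usual universal prefix machine, which simulates any other prefix machine after reading a fixed prefix. A *program* is a string on which $U$ halts. Programs are nonempty and form a prefix-free set, so $\sum_q2^{-l(q)}\le1$. We write $K$ for prefix complexity and $x^*$ for the first shortest program for $x$.

### A. Standard Facts

We use three facts from [8].

*Coding theorem.* If $g(y\mid w)\ge0$ is lower semicomputable, then $K(y\mid w)\overset{+}{<}-\log g(y\mid w)$ for every $w$ with $\sum_yg(y\mid w)\le1$.

*Additivity.* $K(x,y)\overset{+}{=}K(x)+K(y\mid x^*)$.

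*Counting.* For some constant $c_1$, the number $R_\alpha$ of programs of length at most $\alpha$ satisfies

$$R_\alpha\le2^{\alpha-K(\alpha)+c_1}. \tag{II.1}$$

This follows from the coding theorem, since $\sum_\alpha2^{-\alpha}R_\alpha\le2$. Also $R_\alpha\le2^\alpha$.

### B. Programs for Models

We read the output of a program $q$ as the index of a Turing machine $T_q$. We call $q$ a *program for* the model $Q$ if, for every $y$ and every rational $\epsilon>0$, the machine $T_q$ returns a rational within $\epsilon$ of $Q(y)$. Then $K(y\mid q)\overset{+}{<}-\log Q(y)$ by the coding theorem. Together with $K(x\mid Q^*)\overset{+}{<}K(x)\overset{+}{<}K(Q)+K(x\mid Q^*)$, this gives

$$0\overset{+}{<}\delta(x\mid Q)\overset{+}{<}\Delta(x\mid Q)\overset{+}{<}\delta(x\mid Q)+K(Q), \tag{II.2}$$

and hence (I.1).

We cannot recognize programs for models, so we attach a partial function $f_q$ to every program. Put $\epsilon_y=2^{-2l(y)-3}$. For $y=0,1,2,\dots$ in turn, compute

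$$f_q(y)=\max\{0,\;T_q(y,\epsilon_y)-\epsilon_y\},$$

and stop forever if the sum of the values would exceed $1$. The function $f_q$ is defined on an initial segment, and its sum is at most $1$. If $q$ is a program for a model $Q$, then $f_q$ is total, $f_q\le Q$, and for every $y$

$$f_q(y)\ge Q(y)/2\quad\text{or}\quad Q(y)<2^{-2l(y)-1}. \tag{II.3}$$

**Remark II.1.** Two conventions are considered in [1, Section V]. One of them adds the requirement that the code length of typical data be recoverable from $P^*$. We use the other one, without this requirement. The lower bound of Theorem III.5 holds under both, because its typical model has only one nonzero value and the competing models are arbitrary. ◇

## III. Typical Data Without a Simple Sufficient Statistic

We produce candidate strings in rounds, and eventually one round never ends. Our own models take turns waiting for the next candidate. A model that waits in the endless round is not total, but for every earlier candidate many of its models survive. To survive in the same way, the competing models must serve different candidates by different sets of programs. This is what makes their two-part codes long.

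### A. The Construction

Fix a tuple $z=(\alpha,n,k,a,d)$ of positive integers with $4\le k\le2^{n-6}$. Put

$$N=2^n,\qquad M=2^k,\qquad \eta=K(z)+d .$$

We assume that $z$ is *admissible*, meaning that

$$n+K(z)+c_0\le\alpha,\qquad R_\alpha\le2^{n+d-6}. \tag{III.1}$$

Here $c_0$ is a constant large enough to cover the fixed programs below. The construction itself does not depend on $c_0$.

Choose sets $H_1,\dots,H_M\subseteq\{0,1\}^n$ with

$$|H_h\setminus H_j|\ge N/8\qquad(h\ne j). \tag{III.2}$$

For uniformly random sets, Hoeffding's inequality bounds the probability of failure by $M^2e^{-N/32}<1$. So we can find such sets from $z$ by exhaustive search.

Call a string $y$ *spoiled* if at least $N/8$ programs $p$ of length at most $\alpha$ satisfy $K(y\mid p)<k-d$. The spoiled strings can be enumerated from $z$. By (III.1), their number is at most

$$\frac{2^{n+d-6}\,2^{k-d}}{N/8}=\frac M8. \tag{III.3}$$

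The construction runs on a clock, with a finite computation at each tick. It has at most $M$ rounds. Round $1$ opens at time $t_1=n+k$. If round $j$ closes, at a time $t_{j+1}>t_j$, then round $j+1$ opens at that time, provided $j<M$. Let $u_j$ be the $j$th string of length $k$. On opening, round $j$ receives the *slot*

$$Z_j=\{u_j0^{t_j}1w:\ w\in\{0,1\}^a\},$$

and on closing it selects a *candidate* $x_j\in Z_j$.

Let $A_j(t)$ be the set of programs $q$ with $l(q)\le t$ for which $f_q$ is computed on all of $Z_j$ within $t$ steps. If round $j$ closes, put $A_j=A_j(t_{j+1})$. These programs fixed their values before $x_j$ was selected. Say that $q$ *explains* $x_j$ if $q\notin A_j$, the value $f_q(x_j)$ is defined, and

$$2^{-l(q)}f_q(x_j)\ge\frac{8\,l(q)}{k}\,2^{-k}. \tag{III.4}$$

*Closing rule.* Round $j$ closes at the first time $t>t_j$ at which, for every $h<j$, either $x_h$ has been enumerated as spoiled or some $q\in A_j(t)$ explains $x_h$. This condition is decidable, since $x_h$ precedes the strings of $Z_j$.

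*Selection rule.* Every program $q$ carries a weight $w_q$, initially $2^{-l(q)}$. For $q\in A_j$ and $y\in Z_j$ put

$$g_q(y)=\min\Big\{2^af_q(y),\frac1{l(q)}\Big\},\qquad 
\pi_q(y)=\frac{1+l(q)g_q(y)}{1+l(q)f_q(Z_j)},$$

where $f_q(Z_j)=\sum_{y\in Z_j}f_q(y)$. The average of $\pi_q$ over $Z_j$ is at most $1$. Hence some $y\in Z_j$ satisfies

$$\sum_{q\in A_j}w_q\pi_q(y)\le\sum_{q\in A_j}w_q .$$

Let $x_j$ be the first such $y$, and replace $w_q$ by $w_q\pi_q(x_j)$ for every $q\in A_j$.

### B. Properties of the Construction

The selection rule makes a candidate atypical for the programs that fixed their values too early.

**Lemma III.1.** *If round $j$ closes and $q\in A_j$, then $K(x_j\mid q)\overset{+}{<}-\log g_q(x_j)+K(z)$.*

*Proof.* The sum of all weights never increases, so $w_q\le1$ at all times. Take products over the closed rounds $j$ with $q\in A_j$. Since the slots are disjoint,

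$$\prod_j\big(1+l(q)g_q(x_j)\big)\le2^{l(q)}\prod_j\big(1+l(q)f_q(Z_j)\big)\le(2e)^{l(q)} .$$

We have $l(q)g_q(x_j)\in[0,1]$, and $1+v\ge2^v$ on $[0,1]$. Therefore $\sum_jg_q(x_j)\le\log(2e)<3$. The function $x_j\mapsto g_q(x_j)/3$ on these candidates can be enumerated from $q$ and $z$. Apply the coding theorem. ∎

**Lemma III.2.** *Some round opens and never closes.*

*Proof.* Suppose that all $M$ rounds close. Let $F_j$ be the set of all programs that explain $x_j$, and let $L_j$ be the sum of their lengths. By (III.4),

$$\frac{8}{kM}\sum_jL_j\le\sum_q2^{-l(q)}\sum_yf_q(y)\le1 .$$

So at most $M/4$ indices have $L_j>k/2$. By (III.3), more than $M/2$ indices have both $L_j\le k/2$ and $x_j$ unspoiled.

Let $h<j$ be two such indices. Since round $j$ closed, some $q\in A_j$ explains $x_h$. No member of $A_j$ explains $x_j$, so $F_h\ne F_j$.

A finite set of programs is determined by the concatenation of its members. Hence fewer than $2^{k/2+1}\le M/2$ such sets have total length at most $k/2$. This is a contradiction. ∎

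Let $J$ be the round that never closes. Each alternative in the closing rule remains true once it is true. So there is an $h<J$ such that the string

$$x=x_h$$

is not spoiled and is not explained by any member of $\bigcup_tA_J(t)$. In particular, *no program for a model explains $x$*.

Put $Z=Z_1\cup\dots\cup Z_J$. This set is decidable from $z$ without knowledge of $J$. To test $u_j0^t1w$, run the clock to time $t$ and see whether round $j$ opens then.

**Lemma III.3.** *There are models $P$ and $\bar P$ with the following properties.*

(a) *$K(P)\le\alpha$ and $\delta(x\mid P)\le d+1$. The only nonzero value of $P$ is $2^{-k-1}$.*

(b) *$K(\bar P)\overset{+}{<}K(z)$ and $\bar P(x)=2^{-k-a}$.*

*Moreover, $k-d\overset{+}{<}K(x)\overset{+}{<}k+K(z)$.*

*Proof.* For $i\in H_h\setminus H_J$ let

$$S_i=\{iv:\ v\in\{0,1\}^k\}\cup\{x_j:\ j<J,\ i\in H_j\}.$$

These sets are distinct, contain $x$, and satisfy $2^k\le|S_i|<2^{k+1}$.

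Given $z$ and $i$, we decide whether $y\in S_i$ as follows. Accept if $y\in i\{0,1\}^k$. Otherwise, reject unless $y\in Z_j$ for some $j$ with $i\in H_j$. In that case $j\ne J$, so we can wait for round $j$ to close and compare $y$ with $x_j$.

Let $P_i$ equal $2^{-k-1}$ on $S_i$ and $0$ elsewhere. It is a model of complexity at most $n+K(z)+c_0\le\alpha$. By (III.2) there are at least $N/8$ distinct programs $P_i^*$. As $x$ is not spoiled, one of them satisfies $K(x\mid P_i^*)\ge k-d$. This proves (a) and the lower bound on $K(x)$. The upper bound holds because $z$ and $u_h$ determine $x$.

For (b), let $\bar P$ equal $2^{-k-a}$ on $Z$ and $0$ elsewhere. ∎

Every model for $x$ now has either a long two-part code or a large deficiency.

**Lemma III.4.** *For every model $Q$ and every program $q$ for $Q$, at least one of the following holds:*

$$l(q)-\log Q(x)\ge k+\log\frac{k}{l(q)}-O(\eta), \tag{III.5}$$

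$$-\log Q(x)-K(x\mid q)\ge a-O(\eta). \tag{III.6}$$

*Proof.* If $Q(x)<2^{-2l(x)-1}$, then (III.5) holds because $l(x)>k$. By (II.3) we may therefore assume $f_q(x)\ge Q(x)/2>0$.

If $q\notin A_h$, then (III.4) fails, since $q$ does not explain $x$. This gives (III.5).

If $q\in A_h$ and $g_q(x)=2^af_q(x)$, then Lemma III.1 gives (III.6).

In the remaining case $q\in A_h$ and $g_q(x)=1/l(q)$. Lemmas III.1 and III.3 give

$$k-d\overset{+}{<}K(x)\overset{+}{<}l(q)+K(x\mid q)\overset{+}{<}2l(q)+K(z).$$

Hence $\log(k/l(q))\le O(\eta)$. Now (III.5) follows from $l(q)-\log Q(x)\overset{+}{>}K(x)\overset{+}{>}k-d$. ∎

### C. Sharp Bound on the Excess

**Theorem III.5.** *Let $\alpha$ be sufficiently large.*

(a) *There is a string $x$ with $K(x)\le2^\alpha$ and $\beta_x(\alpha)\le O(1)$ such that every model $Q$ satisfies*

$$\Delta(x\mid Q)\ge\alpha-\log K(Q)-O(\log\alpha).$$

(b) *For every $m$ with $\alpha\le m\le2^\alpha$, there is a string $x$ with $K(x)\le m$ and $\beta_x(\alpha)\le O(\log\alpha)$ such that every model $Q$ satisfies*

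$$\Delta(x\mid Q)\ge\log\frac{m}{K(Q)}-O(\log\alpha).$$

*Proof.* Let $z$ be admissible with $a=\alpha$ and $\eta=O(\log\alpha)$. Apply Lemma III.4 with $q=Q^*$. In case (III.5), use $K(x)\overset{+}{<}k+K(z)$. In case (III.6), use (II.2) and $a\ge\log k$. Either way,

$$\Delta(x\mid Q)\ge\log\frac{k}{K(Q)}-O(\log\alpha).$$

It remains to choose $z$ and apply Lemma III.3.

For (a), take

$$n=\alpha-K(\alpha)-c,\qquad k=2^{n-6},\qquad d=c+c_1+6,$$

with $c$ a constant. The tuple $z$ is computable from $\alpha^*$ and $c$, so $K(z)\overset{+}{<}K(\alpha)+2\log c$. For large enough $c$ the first condition of (III.1) holds. The second is (II.1). Here $d$ is constant and $\log k=\alpha-O(\log\alpha)$.

For (b), take

$$n=\alpha-7\lceil\log\alpha\rceil,\qquad d=7\lceil\log\alpha\rceil+6. \tag{III.7}$$

If $k$ is a power of two with $4\le k\le2^{n-6}$, and $1\le a\le\alpha$, then $K(z)\overset{+}{<}6\log\alpha$. So $z$ is admissible for large $\alpha$. Let $k$ be the largest power of two not exceeding $\min\{m/2,2^{n-6}\}$. Then $\log k\ge\log m-O(\log\alpha)$ and $K(x)\le m$. ∎

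For the string in (a), every model with excess $O(\log\alpha)$ has complexity at least $2^\alpha/\alpha^{O(1)}$. Even excess $\alpha/2$ requires complexity $2^{\alpha/2}/\alpha^{O(1)}$.

With a smaller value of $a$, the simple but badly fitting model $\bar P$ beats all well-fitting models of moderate complexity.

**Theorem III.6.** *Let $\alpha$ be sufficiently large and $\alpha\le b\le2^\alpha$. There is a string $x$ with $\beta_x(\alpha)\le O(\log\alpha)$ such that every MDL model $Q$ for $x$, at every level from $\alpha$ to $b$, satisfies*

$$\delta(x\mid Q)\ge\alpha-\log b-O(\log\alpha).$$

*Proof.* Use (III.7) with $k=2^{n-6}$ and $a=\lfloor\log(k/b)-C\log\alpha\rfloor$, where $C$ is a large constant. If this number is less than $1$, then $\alpha-\log b=O(\log\alpha)$. In that case take $a=1$, and the claim follows from (II.2).

Otherwise, note that $\eta=O(\log\alpha)$ with a constant independent of $C$. The model $\bar P$ competes at every level under consideration. Hence

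$$K(Q)-\log Q(x)\le k+a+O(\eta).$$

Since $K(Q)\le b$, this excludes (III.5) for $q=Q^*$ when $C$ is large. So (III.6) holds. ∎

**Remark III.7.** The introduction of [1] represents a finite set by a program for its characteristic function. Theorem III.5 also holds for finite sets described by such a program together with $\lfloor\log|S|\rfloor$. The sets $S_i$ have descriptions of this kind of length at most $\alpha$, so the argument of Lemma III.3 applies to them. Conversely, any set $S$ so described yields, at constant extra cost, the model equal to $2^{-\lfloor\log|S|\rfloor-1}$ on $S$. ◇

## IV. From Typicality to Sufficiency

We now show that these bounds are optimal. We first prove that the mixture of all short programs gives $x$ nearly its full a priori probability by the time a typical model has computed its value on $x$. We then distribute this probability among new models, in such a way that one of the recipients is total.

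### A. Records

A *schedule* is an effective procedure, determined by a finite parameter $z$, that runs in steps $t=1,2,\dots$. At each step it may *report* one triple $(q,y,v)$, where $q$ is a program and $v\ge0$ is rational. Each pair $(q,y)$ is reported at most once. For each $q$, the reported values sum to at most $1$.

Let $\xi_t(y)$ be the sum of $2^{-l(q)}v$ over the reports on $y$ up to and including step $t$. Put $r_t(y)=\lceil-\log\xi_t(y)\rceil$, so that $r_0(y)=\infty$. A *record* $(y,r)$ occurs at step $t$ if $r=r_t(y)<r_{t-1}(y)$. Its *weight* is $2^{-r}$.

The weights of the records at $y$ are distinct powers of two, none exceeding $\sup_t\xi_t(y)$. Since $\sum_y\xi_t(y)\le1$, the total weight of all records is at most $2$.

**Lemma IV.1.** *Let $\delta(x\mid P)\le\beta$, with $\beta\ge2$. Suppose that at step $\tau$ the schedule reports $(P^*,x,v)$ with $v\ge P(x)/2$. Then by step $\tau$ a record $(x,r)$ has occurred with*

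$$r\le K(x)+\beta+O(K(z)+\log\beta).$$

*Proof.* Put $p=P^*$, $r=r_\tau(x)$ and $D=r-K(x)$. We may assume $D\ge2$.

Given $x,r,z$, run the schedule. Whenever $(q,x,v')$ is reported at a step $t$ with $r_t(x)\ge r$, give $q$ the mass $2^{r-1}2^{-l(q)}v'$. At such steps $\xi_t(x)<2^{1-r}$, so the total mass is at most $1$. By the coding theorem,

$$K(p\mid x,r,z)\overset{+}{<}l(p)-\log P(x)-r .$$

Let $i=U(p)$. Then $p$ is a shortest program for $i$, so $i^*$ can be computed from $p$. By additivity,

$$l(p)+K(x\mid p)\overset{+}{<}K(x,i)\overset{+}{<}K(x)+K(p\mid x^*).$$

From $x^*$ and $D$ we can compute $x$ and $r$. Hence

$$K(p\mid x^*)\overset{+}{<}2\log D+K(z)+K(p\mid x,r,z).$$

The three inequalities together give $D\overset{+}{<}\beta+2\log D+K(z)$, which implies the lemma. ∎

The next lemma turns a share of the records into a model.

**Lemma IV.2.** *Suppose that $z$ effectively determines positive integers $B,s$ and partial computable functions $W_1,\dots,W_B$ with nonnegative rational values. Suppose that the sum of all their values is at most $2s$. If $W_v$ is total, then there is a model $Q$ such that, for all $y$,*

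$$K(Q)\overset{+}{<}\log B+K(z),\qquad K(Q)-\log Q(y)\overset{+}{<}-\log W_v(y)+\log s+K(z).$$

*Proof.* For every $v$ put $\sigma_v=\sum_yW_v(y)/(2s)$, and let $j_0=\lceil\log B\rceil$. Call a pair $(v,j)$ with $0\le j\le j_0$ *eligible* if $j=j_0$ or $\sigma_v>2^{-j-1}$. The eligible pairs can be enumerated from $z$, and the sum of $2^{-j}$ over them is at most $1+4\sum_v\sigma_v\le5$. So $K(v,j\mid z)\overset{+}{<}j$ for each of them.

For the given $v$, take the largest $j\le j_0$ with $\sigma_v\le2^{-j}$. This pair is eligible. Then $Q=2^jW_v/(2s)$ is a model with $K(Q)\overset{+}{<}j+K(z)$, and both bounds follow. ∎

The *plain schedule* has parameter $\alpha$. It dovetails the functions $f_q$ with $l(q)\le\alpha$ and reports their values, each function in the order of its arguments. We say that $q$ *passes* $y$ when $f_q(y)$ is reported. If this happens at step $t$, then $y<t$.

Let $I$ be the set of all strings of length at most $\alpha$. For the rest of this section put $N=2^{\alpha+1}>|I|$. Members of $I$ that are not programs never pass anything.

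Call a record at $y$ *timely* if it occurs no later than the step at which some $p\in I$ with total $f_p$ passes $y$. Timeliness cannot be recognized effectively. Still, we can arrange that a timely record is credited to at least one total function, and we give two ways to do so.

### B. Data of Arbitrary Complexity

**Lemma IV.3.** *Let $b\le2^\alpha$ be a power of two. For $z=(\alpha,b)$ there are functions as in Lemma IV.2, with $s=N/b$ and $B\le s2^b$, such that for every timely record $(y,r)$ some total one has value at least $2^{-r}$ at $y$.*

*Proof.* Split $I$ into at most $s$ blocks of size at most $b$. We use one function $W_G$ for each nonempty subset $G$ of a block.

Suppose a record at $y$ occurs at step $t$. Let $H$ be the set of members of $I$ that have not passed $y$ before step $t$. Credit the record to every nonempty intersection of $H$ with a block. Each record is credited at most $s$ times.

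Once a member of $G$ has passed $y$, no later record at $y$ is credited to $G$. At the end of the first step at which this happens, define $W_G(y)$ as the total weight of the records at $y$ credited to $G$.

If a record is timely because of $p$, then $p\in H$. So the record is credited to a set $G$ containing $p$. Since $p$ passes every string, $W_G$ is total. ∎

### C. Data of Bounded Complexity

If only records of large weight matter, then there are few of them. We can use this to reduce the number of recipients of each record.

**Lemma IV.4.** *Let $b,\rho\ge1$ be integers. For $z=(\alpha,b,\rho)$ there are functions as in Lemma IV.2, with*

$$s=\lceil(\rho+3)/b\rceil,\qquad B=2^{b+3}Ns^2,$$

*such that for every timely record $(y,r)$ with $r\le\rho$ some total one has value at least $2^{-r}$ at $y$.*

*Proof.* Ignore the records with $r>\rho$. At most $M=2^{\rho+1}$ records remain. Put $\lambda=2^b$, so that $\lambda^s>2M$.

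*The procedure.* Think of $1,\dots,B$ as workers, worker $v$ defining $W_v$. A worker is either awake or asleep. At the end of step $t$, every awake worker sets $W_v(y)=0$ for all $y<t$ at which $W_v$ is still undefined.

A *crew* is a set of $s$ workers. Every $q\in I$ has a *first crew*, a *second crew*, and a *checkpoint* $c_q$, initially $0$. All these crews are disjoint, and their members are exactly the sleeping workers. They are chosen, initially and later, by a rule given below.

When $q$ passes $c_q$, at step $t$, we first register the record of this step, if there is one. Then we do the following.

1. Consider the records that have occurred and are not yet credited. Credit such a record $(y,r)$ to the first crew of $q$ if no member of that crew has defined its value at $y$.
2. Each member $v$ of this crew defines $W_v(y)$, for all $y<t$ where it is undefined, as the total weight just credited at $y$. The crew wakes up.
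3. The second crew of $q$ becomes its first crew. A new second crew is chosen among the awake workers and put to sleep. Set $c_q=t$.

Two invariants hold between steps. First, $q$ has not passed $c_q$, and its second crew has defined no value beyond $c_q$. Second, the first crew of $q$ has defined values only at strings that $q$ has passed. Each record is credited at most once, so the sum of all values is at most $2s$.

Let $(y,r)$ be timely because of $p$. At the start of the step in which the record occurs, $p$ has not passed $y$. So the first crew of $p$ has no value at $y$. This crew sleeps until $p$ passes its checkpoint, which $p$ eventually does. The record is credited then, unless it was credited earlier. Thus every member $v$ of some crew gets $W_v(y)\ge2^{-r}$.

*Choice of the crews.* When a crew wakes up having been credited with at least one record, add it to a list $\mathcal F$. This list has at most $M$ entries. It suffices to ensure that no crew on the list is ever again entirely asleep. For then some member of it is awake at the end of infinitely many steps, and that member's function is total.

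For a set $V$ of workers put

$$\Phi(V)=\sum_{F\in\mathcal F}\lambda^{|F\cap V|}.$$

Let $V$ be the current set of sleeping workers. The *load* of an awake worker $v$ is $\sum_{F\in\mathcal F,\,F\ni v}\lambda^{|F\cap V|}$. We form each new crew one worker at a time, always putting to sleep an awake worker of least load.

We claim that $\Phi(V)\le2M$ at every moment. Since $\lambda^s>2M$, this proves that no listed crew is entirely asleep.

Assume the claim at all earlier moments. At most $2Ns\le B/2$ workers are ever asleep, and the loads sum to at most $s\Phi(V)$. So every worker chosen so far had load at most $4Ms/B$ when it was chosen.

List the workers now asleep as $v_1,\dots,v_g$, in the order in which they last fell asleep. A crew enters $\mathcal F$ only when all its members wake up. Hence every entry of the present list that contains $v_i$ was already on the list when $v_i$ last fell asleep. The workers $v_1,\dots,v_{i-1}$ were asleep at that moment too. Therefore, with the present list,

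$$\Phi(\{v_1,\dots,v_i\})-\Phi(\{v_1,\dots,v_{i-1}\})\le\lambda\cdot\frac{4Ms}{B}.$$

Summing over $i\le g\le2Ns$ and using $\Phi(\emptyset)\le M$, we get

$$\Phi(V)\le M+\frac{8\lambda Ns^2M}{B}=2M .$$

This proves the claim and the lemma. ∎

### D. The Reverse Inequality

**Theorem IV.5.** *Let $\alpha,\beta\ge2$ be integers with $\beta_x(\alpha)\le\beta$, and put $m=\min\{K(x),2^\alpha\}$. For every integer $b$ with $1\le b\le m$ there is a model $Q$ with*

$$K(Q)\le\alpha+b+2\log\frac mb+O(\log(\alpha+\beta)),$$

$$\Delta(x\mid Q)\le\beta+\log\frac mb+O(\log(\alpha+\beta)).$$

*Proof.* Take $P$ with $K(P)\le\alpha$ and $\delta(x\mid P)\le\beta$. If $P(x)<2^{-2l(x)-1}$, use the fixed model $Q(y)=2^{-2l(y)-1}$. Its excess is $\overset{+}{<}-\log P(x)-K(x)\overset{+}{<}\beta$.

Otherwise, by (II.3), Lemma IV.1 applies to the plain schedule. It gives a timely record $(x,r)$ with

$$r\le K(x)+\beta+O(\log(\alpha+\beta)).$$

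Round $b$ down to a power of two. If $K(x)\ge2^\alpha$, use Lemma IV.3. Otherwise use Lemma IV.4, with $\rho$ the least power of two that is at least $\max\{r,1\}$, so that $\rho=O(m(\alpha+\beta))$. In both cases

$$K(z)=O(\log(\alpha+\beta)),\qquad 
\log s\le\log\frac mb+O(\log(\alpha+\beta)),$$

and $\log B\le\alpha+b+2\log s+4$. Some total $W_v$ has $W_v(x)\ge2^{-r}$. Lemma IV.2 completes the proof. ∎

The case $b=1$ is the theorem of [2] for computable semimeasures, with error $O(\log(K(x)+\alpha+\beta))$ and no reference to the length of $x$. Larger $b$ gives the bounds that match Section III.

**Corollary IV.6.** *Let $\alpha$ be sufficiently large, let $\beta_x(\alpha)\le\beta$ with $2\le\beta\le\alpha$, and put $m=\min\{K(x),2^\alpha\}$. Then*

$$\Delta_x(b)\le\beta+\max\Big\{0,\log\frac mb\Big\}+O(\log\alpha)\qquad(b\ge4\alpha),$$

$$\Delta_x(b)\le\beta+\alpha-\log b+O(\log\alpha)\qquad(\alpha\le b\le2^\alpha).$$

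*The same bounds hold for the deficiency of every MDL model at level $b$.*

*Proof.* For $b\ge4\alpha$, apply Theorem IV.5 with $\min\{m,\lfloor b/8\rfloor\}$ in place of $b$. The resulting model has complexity at most $3\alpha+b/8+O(\log\alpha)\le b$, and this gives both bounds. For $b<4\alpha$ the second bound follows from (I.1). The last statement follows from (II.2). ∎

### E. Cases Without a Gap

The argument simplifies when the relevant part of the typical model is known to be complete after finite time. The following is essentially the argument of [2] with the parameters tracked. We include it to delimit Theorem III.5.

**Proposition IV.7.** *Let $K(P)\le\alpha$ and $\delta(x\mid P)\le\beta$, with integers $\alpha,\beta\ge2$. There is a model $Q$ with $K(Q)\le\alpha+E$ and $\Delta(x\mid Q)\le\beta+E$, where*

(a) *$E=O(\log(\alpha+\beta))$ if $\sum_yP(y)=1$;*

(b) *$E=O(K(L)+\log(\alpha+\beta))$ for any given integer $L\ge l(x)$.*

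*Proof.* Use a schedule in which each program $q\in I$ first computes a finite table and only then reports its entries.

For (b), the table is $f_q$ on the strings of length at most $L$. For (a), put $j=2\beta+c$ with $c$ a large constant. For $i=1,2,\dots$, compute the values $\max\{0,T_q(y,4^{-i})-4^{-i}\}$ for $y<i$. The table is the first of these lists whose sum lies in $(1-2^{-j},1]$. In both cases $P^*$ completes its table.

We may assume that this table gives $x$ a value of at least $P(x)/2$. In (b), the opposite case is handled as in Theorem IV.5. In (a), it is impossible. Indeed, $2^j$ times the difference between $P$ and its table is a semimeasure computable from $P^*$ and $j$. If it exceeded $2^{j-1}P(x)$ at $x$, the coding theorem would give $\beta\overset{+}{>}j-2\log j$, which is false for large $c$.

Let $W_q$ collect the weights of the records caused by the reports of $q$. This function is total whenever $q$ completes its table. Apply Lemma IV.1, and then Lemma IV.2 with $s=1$ and $B=|I|$. ∎

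For large $\alpha$, the typical model in Theorem III.5(a) must therefore have mass below one. Moreover, every $L\ge l(x)$ must satisfy $K(L)=\Omega(\alpha)$. So $l(x)$ eventually exceeds every computable function of $\alpha$.

## V. Stochastic Processes

A model that assigns probabilities to samples of every size also has infinitely many commitments to meet. In this setting the lower bounds need no mass defect.

A *process* is a computable function $\mu:\{0,1\}^*\to[0,1]$ that equals $1$ on the empty string and satisfies $\mu(y)=\mu(y0)+\mu(y1)$. We define $K(\mu)$ and $\mu^*$ as for models. For an infinite sequence $\omega$ with prefixes $\omega_{1:T}$, put

$$\delta(\omega\mid\mu)=\sup_T\big[-\log\mu(\omega_{1:T})-K(\omega_{1:T}\mid\mu^*)\big].$$

This is finite exactly when $\omega$ is Martin-Löf random for $\mu$ [8].

**Theorem V.1.** *Let $\alpha$ be sufficiently large. For each of the following statements there are a sequence $\omega$ and a process $\mu$, with $K(\mu)\le\alpha$ and $\delta(\omega\mid\mu)\le O(\log\alpha)$, such that the statement holds for all sufficiently large $T$.*

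(a) *Every process $\nu$ satisfies*

$$K(\nu)-\log\nu(\omega_{1:T})\ge K(\omega_{1:T}\mid T)+\alpha-\log K(\nu)-O(\log\alpha).$$

(b) *Here $b$ is given in advance, with $\alpha\le b\le2^\alpha$. If $\alpha\le b'\le b$, and $\nu$ minimizes $K(\nu)-\log\nu(\omega_{1:T})$ among the processes of complexity at most $b'$, then*

$$\delta(\omega\mid\nu)\ge\alpha-\log b-O(\log\alpha).$$

*Proof.* Use the construction of Section III with (III.7) and $k=2^{n-6}$. For (a), take $a=\alpha$. For (b), take $a$ as in Theorem III.6. The case in which $a$ had to be raised to $1$ is again trivial, since $\delta(\omega\mid\nu)\overset{+}{>}0$. Put $\omega=1x000\ldots$

*The typical process.* For $i\in H_h\setminus H_J$, let $\mu_i$ be the output distribution of the following procedure. Print a random bit. If it is $0$, print $i$ and then zeros forever. If it is $1$, proceed as follows.

1. Print $k$ random bits, forming some $u_j$.
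2. Print zeros while running the clock. If round $j$ opens, stop after exactly $t_j$ zeros and print $1$.
3. If $i\in H_j$, wait for round $j$ to close and print the last $a$ bits of $x_j$. Otherwise print $a$ random bits.
4. Print zeros forever.

Since $i\notin H_J$, the output is always infinite. So the $\mu_i$ are distinct processes of complexity at most $n+K(z)+c_0\le\alpha$. As $x$ is not spoiled, one of them, say $\mu$, has $K(x\mid\mu^*)\ge k-d$.

We have $-\log\mu(\omega_{1:T})=\min\{T,k+1\}$. The string $x$ is computable from $z$, the prefix $\omega_{1:T}$, and the $\max\{0,k+1-T\}$ missing bits of $1u_h$. Hence

$$K(\omega_{1:T}\mid\mu^*)\ge\min\{T,k+1\}-O(\eta),$$

and so $\delta(\omega\mid\mu)\le O(\log\alpha)$.

*Competing processes.* Given a process $\nu$, put $Q(y)=\nu(1y)$ for $y\in Z$ and $Q(y)=0$ otherwise. The set $Z$ is decidable and prefix-free, so $Q$ is a model. It has a program $q$ consisting of a fixed prefix, $z^*$ and $\nu^*$. Thus

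$$l(q)\overset{+}{<}K(\nu)+K(z),\qquad K(1x\mid\nu^*)\overset{+}{<}K(x\mid q)+K(z).$$

By Lemma III.4, at least one of the following holds:

$$K(\nu)-\log\nu(1x)\ge k+\log\frac{k}{K(\nu)}-O(\eta), \tag{V.1}$$

$$-\log\nu(1x)-K(1x\mid\nu^*)\ge a-O(\eta). \tag{V.2}$$

Let $T>l(x)$. Then $\nu(\omega_{1:T})\le\nu(1x)$.

For (a), we have $a=\alpha\ge\log k$ and $K(\nu)+K(1x\mid\nu^*)\overset{+}{>}K(x)\overset{+}{>}k-d$. So (V.2) implies (V.1). The claim follows from $K(\omega_{1:T}\mid T)\overset{+}{<}K(x)\le k+O(\eta)$.

For (b), let $\bar\mu$ be the process that prints $1$ and then follows steps 1–4, always using random bits in step 3. It has complexity $O(\eta)$, and $\bar\mu(\omega_{1:T})=2^{-k-a}$. A minimizing $\nu$ therefore satisfies

$$K(\nu)-\log\nu(1x)\le k+a+O(\eta).$$

When the constant $C$ in the choice of $a$ is large, this excludes (V.1). So (V.2) holds, and $\delta(\omega\mid\nu)\ge a-O(\eta)$. ∎

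## VI. Conclusion

For computable semimeasures, the question of Gács, Tromp and Vitányi about a reverse inequality has a sharp answer. Consider data that is typical for a model of complexity $\alpha$, and let $\alpha\le b\le2^\alpha$. The worst-case excess of the best two-part code at level $b$ is

$$\alpha-\log b\pm O(\log\alpha).$$

If typicality is allowed a tolerance of $O(\log\alpha)$ bits, the same expression gives the worst-case deficiency of the model selected by MDL. Passing from a typical model to a sufficient statistic, with excess $O(\log\alpha)$, can thus cost an exponential in complexity, and it never costs more. The cause is that a model must be defined everywhere, which no finite computation can confirm.

We have not determined the $O(\log\alpha)$ terms. For processes we have proved only the lower bounds, and we do not know whether the gap there can be larger still.
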